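# A LAGRANGE PRINCIPLE FOR INFINITELY MANY LIPSCHITZ EQUALITY CONSTRAINTS THAT ADMIT A TANGENT MAP

Claude

*Autonomous unpublished manuscript*

This article concerns the problem

$$f(x)\to\min,\qquad \varphi(x)=0, \tag{1}$$

where $X$ and $Z$ are Banach spaces, and $f:X\to R$ and $\varphi:X\to Z$ are Lipschitz near a local solution $x^0$. We ask whether some nonzero pair $(\lambda_0,z^*)$ makes the Lagrange function $L=\lambda_0f+\langle z^*,\varphi\rangle$ stationary at $x^0$.

For $\dim Z<\infty$, multiplier rules were proved by Clarke [2], by Kruger [1] with nonconvex generalized differentials, and by Ioffe [3] with Michel–Penot subdifferentials. For $\dim Z=\infty$ even the smooth theory needs a hypothesis on the range of the derivative [4]. The nonsmooth rules in terms of $L$ that are known to us [5–8] add a second hypothesis. It is compactness of the quotients $t^{-1}(\varphi(x+th)-\varphi(x))$ as $t\to0$ *and* $x\to x^0$, and it already excludes the map $x(\cdot)\mapsto|x(\cdot)|$ in $L_2$. Without it one has a rule in terms of coderivatives [8, Ch. 5]. There the multiplier varies during the passage to the limit, and information is lost (Example 1).

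We show that compactness is needed only at $x^0$ itself, and only along one net of step lengths. We then say that $\varphi$ has a *tangent map* at $x^0$. Directional differentiability at $x^0$ suffices.

The main result (Theorem 4) is the following. Let $X$ be separable, let $Z$ be arbitrary, and let $\varphi$ have a tangent map at $x^0$. Suppose that $\varphi$ satisfies a finite codimension condition, or the problem is calm, or the range of the tangent map is not dense. Then zero belongs to the Michel–Penot subdifferential of some nontrivial $L$, and hence to its Clarke generalized gradient. For calm problems with a tangent map and an Asplund space $Z$, we obtain the nonconvex form of the rule, with no restriction on $X$ (Theorem 3).

The proof uses a result of independent interest (Theorem 2): the dual covering criterion in terms of Clarke's gradients holds for every Lipschitz map from a separable Banach space into any Banach space. The closest earlier criteria assume smoothness or the Asplund property of the range, or compactness of a derivative-like object, or reflexivity of the domain together with approximation by a convex set of operators [8–12].

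Several ideas come from earlier work. The derivative of a value function is used as a multiplier in [13], and a tangential problem is used in [14]. Almost maximal directional derivatives are the tool of [15]. Brouwer's theorem enters multiplier rules as in [3, 16].

Section 1 contains the definitions. Supporting functionals and covering are treated in Sec. 2, composite functions in Sec. 3, and problem (1) in Sec. 4.

All spaces are real. The closed unit ball of any space is denoted by $B$, the distance to a set $\Omega$ by $d(\cdot,\Omega)$, and the support function of $K\subset Y^*$ by $\sigma_K$. For $k\in Y^*$ and $\Phi:X\to Y$ we write $k\Phi$ for $x\mapsto\langle k,\Phi(x)\rangle$. Products carry the sum norm unless another is specified.

## 1. TANGENT MAPS AND GENERALIZED DIFFERENTIALS

Let $f$ be a real function that is Lipschitz near $x$. Its Clarke and Michel–Penot derivatives [2, 17] are

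$$f^\circ(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+te)-f(y)}t,\qquad f^\diamond(x;e)=\sup_{h\in X}\limsup_{t\downarrow0}\frac{f(x+th+te)-f(x+th)}t .$$

Both are sublinear and Lipschitz in $e$. The functionals majorized by them form the sets $\partial_Cf(x)\supset\partial_\diamond f(x)$. We have $\partial_\diamond(-f)=-\partial_\diamond f$, and $\partial_\diamond f(x)$ reduces to the Gâteaux derivative when this exists.

Following [1], we put

$$\partial_\varepsilon f(x)=\Big\{x^*:\ \liminf_{y\to x}\frac{f(y)-f(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$

Kruger's lower generalized semidifferential $D^-f(x)$ is formed from the weak\* limit points of $\partial_\varepsilon f(y)$ as $y\to x$ and $\varepsilon\to0$. His generalized normal cone is denoted by $K(x|\Omega)$.

Ioffe's approximate subdifferential $\partial_af(x)$ [18] consists of those $x^*$ for which, given $\varepsilon>0$ and a finite-dimensional subspace $E$, there is a $y\in x+\varepsilon B$ with

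$$\liminf_{t\downarrow0}t^{-1}(f(y+te)-f(y))\ge\langle x^*,e\rangle-\varepsilon\|e\|,\qquad e\in E .$$

If $X$ is reflexive or $X^*$ is separable, then $\partial_af=D^-f$ for Lipschitz $f$ [8, Theorem 3.59].

For a function $F$ that is Lipschitz on all of $X$ we need two global constructions:

$$F^\sharp(e)=\sup_{h\in X,\ s>0}\frac{F(h+se)-F(h)}s,\qquad SF=\bigcap_{\varepsilon>0}\ \bigcup_{h\in X}\partial_\varepsilon F(h).$$

The function $F^\sharp$ is positively homogeneous and Lipschitz. The definition of $SF$ involves no weak\* limits.

**Definition.** Let $\varphi:X\to Z$ be Lipschitz near $x^0$. A map $\hat\varphi:X\to Z$ is a *tangent map* of $\varphi$ at $x^0$ if there is a net of positive numbers $t_\alpha\to0$ such that

$$t_\alpha^{-1}(\varphi(x^0+t_\alpha h)-\varphi(x^0))\to\hat\varphi(h)\quad\text{in norm, for every }h\in X. \tag{2}$$

The following properties are consequences of Tikhonov's theorem and the Lipschitz condition.

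1) A tangent map exists if, for each $h$, the quotients $t^{-1}(\varphi(x^0+th)-\varphi(x^0))$ with small $t>0$ lie in a compact set. In particular, it exists if $\dim Z<\infty$ or if $\varphi$ is directionally differentiable at $x^0$.

2) The map $\hat\varphi$ is Lipschitz on $X$, and the convergence in (2) is uniform on compact sets.

3) Let $f$ and $g$ be real functions that are Lipschitz near $x^0$ and $\varphi(x^0)$, respectively. Along a subnet they have tangent functions $\hat f$ and $\hat g$ at these points. Then $\hat f+\hat g\circ\hat\varphi$ is a tangent function of $f+g\circ\varphi$.

Whenever several tangent maps occur together, they are taken along a common net.

**LEMMA 1.** If $\hat f$ is a tangent function of $f$ at $x^0$, then

$$\hat f^\sharp\le f^\diamond(x^0;\cdot),\qquad S\hat f\subset\partial_af(x^0)\cap\partial_\diamond f(x^0).$$

*Proof.* The quotient $s^{-1}(\hat f(h+se)-\hat f(h))$ is a limit of the quotients in the definition of $f^\diamond(x^0;e)$, with step $t_\alpha s$ and with $h/s$ in place of $h$. This gives the inequality.

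Let $x^*\in S\hat f$. After subtracting $x^*$ from $f$ we may assume $x^*=0$. Given $\varepsilon>0$, there are $h$ and $r>0$ such that $\hat f(h+v)\ge\hat f(h)-2\varepsilon\|v\|$ for $\|v\|\le r$. Hence $\hat f^\sharp\ge-2\varepsilon\|\cdot\|$, and so $0\in\partial_\diamond f(x^0)$.

Let $E$ be a finite-dimensional subspace. By property 2), for all sufficiently large $\alpha$ the function

$$v\mapsto t_\alpha^{-1}f(x^0+t_\alpha(h+v))+3\varepsilon\|v\|$$

attains its minimum over $E\cap rB$ at a point $v_\alpha$ with $\|v_\alpha\|<r$. At $x^0+t_\alpha(h+v_\alpha)$ the lower derivative of $f$ in each direction $e\in E$ is at least $-3\varepsilon\|e\|$. These points tend to $x^0$, so $0\in\partial_af(x^0)$. ∎

## 2. SUPPORTING FUNCTIONALS AND COVERING

The two theorems of this section replace the separation theorem in what follows. Neither requires smoothness of a norm or any differentiability of the map.

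**THEOREM 1.** Let $X$ be a separable Banach space, $Y$ a Banach space, and $\Phi:X\to Y$ a Lipschitz map.

a) If $g:Y\to R$ is Lipschitz and $g\circ\Phi$ is bounded below, then there is a $k\in Y^*$ with $k\le g^\sharp$ and $(k\Phi)^\sharp\ge0$.

b) If $\Phi(X)$ is not dense in $Y$, then there is a nonzero $k\in Y^*$ with $(k\Phi)^\sharp\ge0$.

**THEOREM 2.** Let $X$ be a separable Banach space, $Z$ a Banach space, and $\varphi:U\to Z$ a Lipschitz map on an open set $U\subset X$. Suppose that for some $c>0$

$$\|x^*\|\ge c\|z^*\|\quad\text{whenever } x\in U,\ z^*\in Z^*,\ x^*\in\partial_C(z^*\varphi)(x). \tag{3}$$

If $x+rB\subset U$ and $\|z-\varphi(x)\|<cr$, then $z\in\varphi(x+rB)$.

Outside Asplund spaces a Lipschitz value function may have no Fréchet subgradient at any point. We use instead its largest directional slope, which is a convex function of the direction. The next lemma shows that this convex function retains the extremal property of the value function.

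**LEMMA 2.** Let $g:Y\to R$ be Lipschitz and bounded below on a nonempty set $Q$, and let $V\subset Y$ be nonempty, open and convex. Put

$$w(y)=\inf_{q\in Q}g(q+y),\qquad p(u)=\sup_{y\in V}w^\circ(y;u).$$

Then $p$ is continuous and sublinear, and $p\le g^\sharp$. For any $u\in Y$ and $\delta>0$ there are $y\in V$, $q\in Q$ and $t\in(0,\delta)$ such that $g(q+y)<w(y)+\delta$ and

$$p\Big(u+\frac{q'-q}t\Big)>p(u)-\delta\quad\text{for all } q'\in Q\cap(q+tB). \tag{4}$$

*Proof.* The function $w$ is finite and $w(y+su)-w(y)\le sg^\sharp(u)$, which gives the first assertion. By the mean value theorem [2, Theorem 2.3.7],

$$w(y'')-w(y')\le p(y''-y'),\qquad y',y''\in V. \tag{5}$$

By the definition of $p$, there are $y\in V$ and $0<t<\min(\delta,1)$ such that $y+t(\|u\|+1)B\subset V$ and

$$w(y+tu)-w(y)>t(p(u)-\delta/2).$$

Choose $q\in Q$ with $g(q+y)<w(y)+t\delta/2$. For $q'\in Q\cap(q+tB)$, the point $y'=y+q-q'$ lies in $V$, and

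$$w(y')\le g(q'+y')=g(q+y)<w(y)+t\delta/2 .$$

Now (5) gives $p(tu+q'-q)\ge w(y+tu)-w(y')>t(p(u)-\delta)$. ∎

*Proof of Theorem 1.* We apply Lemma 2 with $Q=\Phi(X)$ and $V=Y$. Let $N\ge1$ be a Lipschitz constant of $\Phi$. For $e\in B$ let $D_e\subset NB$ be the set of all quotients $s^{-1}(\Phi(h+se)-\Phi(h))$ with $h\in X$ and $s>0$. For $\varepsilon>0$ consider the open set

$$W(e,\varepsilon)=\{u\in Y:\ p(u-\theta\Delta)<p(u)+\varepsilon\theta\ \text{ for some }\Delta\in D_e,\ \theta>0\}.$$

This set is dense. Indeed, take $u\in Y$ and $0<\theta\le1/N$. Lemma 2 with $\delta=\varepsilon\theta$ provides $q=\Phi(h)$ and $t$. Put $q'=\Phi(h+t\theta e)$. Then $\|q'-q\|\le t$ and $(q'-q)/t=\theta\Delta$ with $\Delta\in D_e$. By (4), $u+\theta\Delta\in W(e,\varepsilon)$, and this point is within $N\theta$ of $u$.

By Baire's theorem, the intersection $W$ of the sets $W(e,1/n)$, over all $n$ and all $e$ in a countable dense subset of $B$, is dense. Take $u\in W$ and a subgradient $k$ of $p$ at $u$. Then $k\le p\le g^\sharp$ and $\langle k,u\rangle=p(u)$. For each of these $e$ and each $n$ there are $\Delta\in D_e$ and $\theta>0$ with

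$$-\theta\langle k,\Delta\rangle\le p(u-\theta\Delta)-p(u)<\theta/n .$$

Thus $(k\Phi)^\sharp(e)\ge0$. By continuity and homogeneity this holds for all $e\in X$, which proves a).

For b) take $g=\|\cdot\|$. Then $w(y)=d(-y,\Phi(X))$ is not constant, so by (5) the open set $\{p>0\}$ is nonempty. Choosing $u\in W$ in this set gives $k\ne0$. ∎

*Proof of Theorem 2.* Suppose that $\|z-\varphi(x)\|<c'r$ with $0<c'<c$, but $z\notin\varphi(x+rB)$. Ekeland's principle [19] gives $\bar x$ with $\|\bar x-x\|<r$ that minimizes $\|\varphi(\cdot)-z\|+c'\|\cdot-\bar x\|$ over $x+rB$. Put $\bar z=\varphi(\bar x)-z\ne0$.

Fix $\eta>0$ so small that $\bar x+2\eta B\subset U$ and $c'+2\eta<c(1-3\eta)$. Let $Q\subset Y=X\times Z$ be the graph of $\varphi$ over $\bar x+2\eta B$. Put $N=1+\ell$, where $\ell$ is a Lipschitz constant of $\varphi$.

We say that a nonempty weak\* compact convex set $K\subset Y^*$ *supports* $Q$ at $q\in Q$ if $\sigma_K(q'-q)\ge0$ for all $q'\in Q$ near $q$. The set

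$$K_0=c'B\times\{z^*\in B:\ \langle z^*,\bar z\rangle\ge(1-\eta)\|\bar z\|\}$$

supports $Q$ at $q_0=(\bar x,\varphi(\bar x))$. To see this, note that for small $v$ a norming functional $z^*$ of $\bar z+v$ lies in the second factor and satisfies $\|\bar z+v\|-\|\bar z\|\le\langle z^*,v\rangle$.

Let the sequence $e_1,e_2,\ldots$ contain each element of a countable dense subset of the unit ball of $X$ infinitely often. Put $\eta_j=2^{-j}\eta$. We construct points $q_j=(x_j,\varphi(x_j))$, sets $K_j$ supporting $Q$ at $q_j$, and vectors

$$\Delta_j=\Big(e_j,\ \frac{\varphi(a_j+s_je_j)-\varphi(a_j)}{s_j}\Big),\qquad\|a_j-x_{j-1}\|\le\eta_j,\quad0<s_j\le\eta_j,$$

such that

$$\|q_j-q_{j-1}\|\le\eta_j,\qquad K_j\subset K_{j-1}+2\eta_jB,\qquad\langle k,\Delta_j\rangle\ge-(N+2)\eta_j\ \text{ for }k\in K_j. \tag{6}$$

*Localization.* Suppose that $q_{j-1}$ and $K_{j-1}$ have been found, and write $\beta=\eta_j$. Choose $\tau\in(0,\beta]$ so that $\sigma_{K_{j-1}}(\cdot-q_{j-1})\ge0$ on $Q'=Q\cap(q_{j-1}+\tau B)$. The function

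$$g(y)=\sigma_{K_{j-1}}(y-q_{j-1})+\beta\|y-q_{j-1}\|$$

has a Lipschitz constant $C\ge\beta$. We use Lemma 2 for $g$, $Q'$, and the open ball $V$ about zero of radius $\rho=\beta\tau/(8C+4)$. The resulting function $p$ satisfies $p\le\sigma_{K_{j-1}}+\beta\|\cdot\|$.

If $\delta\le\rho$, the points $y$ and $q$ provided by the lemma satisfy

$$\beta\|q-q_{j-1}\|\le g(q)\le g(q+y)+C\rho\le g(q_{j-1}+y)+(C+1)\rho\le(2C+1)\rho .$$

Thus $\|q-q_{j-1}\|\le\tau/4$. Also $t<\tau/4$. Therefore (4) holds for all $q'\in Q\cap(q+tB)$.

*Choice of $\Delta_j$.* Apply the lemma with $u=0$ and $\delta=\min(\rho,\beta/N)$. Write $q=(a_j,\varphi(a_j))$ and $s_j=t/N$. Let $q'$ be the point of $Q$ over $a_j+s_je_j$. Then $(q'-q)/t=\Delta_j/N\in B$, and (4) gives $p(\Delta_j)\ge-\beta$. Put

$$A=\{k\in Y^*:\ k\le p,\ \langle k,\Delta_j\rangle\ge-2\beta\},\qquad K_j=A+\beta B,\qquad\gamma=\beta/(2C).$$

If $k$ is a subgradient of $p$ at a point $u'\in\Delta_j+\gamma B$, then

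$$\langle k,\Delta_j\rangle\ge p(u')-C\gamma\ge p(\Delta_j)-2C\gamma\ge-2\beta .$$

Hence all these subgradients lie in $A$. In particular $A\ne\emptyset$. Since $A\subset K_{j-1}+\beta B$ and $\|\Delta_j\|\le N$, the last two conditions in (6) hold.

*Choice of $q_j$.* Apply the lemma again, with $u=\Delta_j$ and $\delta<\min(\rho,\gamma\beta)$, obtaining new $q$ and $t$. By (4), $q$ minimizes

$$\psi(q')=t\,p(\Delta_j+(q'-q)/t)$$

to within $t\delta$ on the closed set $Q\cap(q+tB)$. Ekeland's principle gives a point $q_j$ that minimizes $\psi+\beta\|\cdot-q_j\|$ on this set, with $\|q_j-q\|\le t\delta/\beta<\gamma t\le t/2$. In particular $\|q_j-q_{j-1}\|\le\beta$.

For $q'\in Q$ near $q_j$, a subgradient $k$ of $p$ at $\Delta_j+(q'-q)/t$ belongs to $A$. Consequently

$$-\beta\|q'-q_j\|\le\psi(q')-\psi(q_j)\le\langle k,q'-q_j\rangle\le\sigma_A(q'-q_j).$$

Thus $K_j$ supports $Q$ at $q_j$, and the construction is complete.

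*Passage to the limit.* The points $x_j$ and $a_j$ converge to some $\tilde x\in U$. Choose $k_j\in K_j$, and let $k=(-x^*,z^*)$ be a weak\* cluster point of this bounded sequence. By (6), $k\in K_j+2\eta_jB$ for every $j\ge0$. Hence $\langle k,\Delta_j\rangle\ge-(3N+2)\eta_j$ for $j\ge1$.

It follows that $(z^*\varphi)^\circ(\tilde x;e)\ge\langle x^*,e\rangle$ for all $e$ in a dense subset of $B$. Therefore $x^*\in\partial_C(z^*\varphi)(\tilde x)$. Since $k\in K_0+2\eta B$, we have $\|x^*\|\le c'+2\eta$ and $\|z^*\|\ge1-3\eta$. This contradicts (3). ∎

## 3. AN ABSTRACT MULTIPLIER RULE

**THEOREM 3.** Let $X$ and $Z$ be Banach spaces. Let $f:X\to R$ and $\varphi:X\to Z$ be Lipschitz near $x^0$, and let $g:Z\to R$ be Lipschitz near $z^0=\varphi(x^0)$. Suppose that $\varphi$ has a tangent map at $x^0$ and that $f+g\circ\varphi$ has a local minimum at $x^0$.

a) If $X$ is separable, then there is a $z^*\in\partial_\diamond g(z^0)$ with $0\in\partial_\diamond(f+z^*\varphi)(x^0)$.

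b) If $Z$ is an Asplund space, then there is a $z^*\in Z^*$ with

$$z^*\in S\hat g,\qquad0\in S(\hat f+z^*\hat\varphi). \tag{7}$$

This $z^*$ satisfies both inclusions in a), and also the same inclusions with $\partial_a$ in place of $\partial_\diamond$.

The tangent problem has a *global* lower bound. It therefore needs no localizing perturbation, and one multiplier can be fixed before any limit is taken.

*Proof of Theorem 3.* By property 3) in Sec. 1, $\hat f+\hat g\circ\hat\varphi\ge0$ on $X$.

a) Apply Theorem 1a) to $\Phi=(\hat f,\hat\varphi)$ and the function $(r,z)\mapsto r+\hat g(z)$. We obtain $k=(\lambda,z^*)$ such that $\lambda r+\langle z^*,z\rangle\le r+\hat g^\sharp(z)$ for all $r,z$, and $(\lambda\hat f+z^*\hat\varphi)^\sharp\ge0$. Thus $\lambda=1$, and Lemma 1 gives the assertion.

b) The function

$$m(z)=\inf_{h\in X}[\hat f(h)+\hat g(\hat\varphi(h)+z)]$$

is finite and Lipschitz. A Lipschitz function on an Asplund space is Fréchet differentiable at some point [15]. Let $z^*=m'(\bar z)$ at such a point $\bar z$. On $X\times Z$ define

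$$\Lambda(h,y)=\hat f(h)+\langle z^*,\hat\varphi(h)\rangle+\hat g(y)-\langle z^*,y\rangle,\qquad\rho(h,y)=\|y-\hat\varphi(h)-\bar z\|.$$

Let $N\ge1$ be a Lipschitz constant of $\rho$, and put $\mu=m(\bar z)-\langle z^*,\bar z\rangle$. With $z=y-\hat\varphi(h)$ we have $\Lambda(h,y)\ge m(z)-\langle z^*,z\rangle$. Hence, given $\varepsilon>0$, there is an $r>0$ such that $\Lambda+\varepsilon\rho\ge\mu$ on the closed set $\{\rho\le r\}$.

By the definition of $m(\bar z)$, there is a point at which $\rho=0$ and $\Lambda<\mu+\varepsilon r/(2N)$. Ekeland's principle gives $(h,y)$ within $r/(2N)$ of this point that minimizes $\Lambda+\varepsilon\rho+\varepsilon\|\cdot-(h,y)\|$ on $\{\rho\le r\}$. Since $\rho(h,y)\le r/2$, this is an unconstrained local minimum. Varying one coordinate at a time, we find

$$z^*\in\partial_{(N+1)\varepsilon}\,\hat g(y),\qquad0\in\partial_{(N+1)\varepsilon}(\hat f+z^*\hat\varphi)(h).$$

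As $z^*$ does not depend on $\varepsilon$, this proves (7). The remaining assertions follow from Lemma 1. ∎

**COROLLARY 1.** Let $X$ and $Z$ be reflexive, and let $\Omega\ni x^0$ and $M\ni\varphi(x^0)$ be closed sets. Let $f$ and $\varphi$ be Lipschitz near $x^0$, and let $\varphi$ have a tangent map there. If $x^0$ locally minimizes $f+\kappa\,d(\varphi(\cdot),M)$ on $\Omega$ for some $\kappa>0$, then there is a $z^*\in K(\varphi(x^0)|M)$ such that

$$0\in D^-(f+z^*\varphi)(x^0)+K(x^0|\Omega).$$

*Proof.* Adding $\kappa'd(\cdot,\Omega)$ to $f$, with $\kappa'$ large, removes the constraint $x\in\Omega$ [2, Proposition 2.4.3]. Apply Theorem 3b) and the sum rule for $D^-$. It remains to use the inclusion $D^-d(\cdot,\Omega)(x^0)\subset K(x^0|\Omega)$ and its analogue for $M$ [8, Theorem 1.97]. ∎

## 4. PROBLEMS WITH INFINITELY MANY EQUALITY CONSTRAINTS

Problem (1) is called *calm* at $x^0$ if $f+\kappa\|\varphi\|$ has a local minimum at $x^0$ for some $\kappa>0$. The next condition is a version, for Clarke's gradients, of Ioffe's finite codimension property [5].

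**Condition F.** There are a neighborhood $U$ of $x^0$, a finite-dimensional subspace $Z_0\subset Z$, and a $c>0$ such that $\|x^*\|\ge c\|z^*\|$ whenever $x\in U$, $z^*$ vanishes on $Z_0$, and $x^*\in\partial_C(z^*\varphi)(x)$.

**THEOREM 4.** Let $X$ be a separable Banach space and $Z$ an arbitrary Banach space. Let $x^0$ be a local solution of (1), let $f$ and $\varphi$ be Lipschitz near $x^0$, and let $\varphi$ have a tangent map $\hat\varphi$ at $x^0$. Suppose that at least one of the following holds:

(i) $\varphi$ satisfies Condition F;

(ii) the problem is calm at $x^0$;

(iii) $\hat\varphi(X)$ is not dense in $Z$.

Then there are $\lambda_0\ge0$ and $z^*\in Z^*$, not both zero, such that

$$0\in\partial_\diamond(\lambda_0f+z^*\varphi)(x^0)\subset\partial_C(\lambda_0f+z^*\varphi)(x^0). \tag{8}$$

In case (ii) one can take $\lambda_0=1$.

If $\dim Z<\infty$, then a tangent map exists and (i) holds with $Z_0=Z$. If $\varphi$ is continuously differentiable and $\varphi'(x^0)$ has closed range, then (i) or (iii) holds. For problem (1) in a separable space, the theorem therefore contains the rules of Clarke [2] and Ioffe [3] as well as the classical closed range rule [4].

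Case (i) is the substantial one. To treat it we solve equations continuously with respect to a parameter. For this we apply Theorems 1 and 2 in spaces of continuous functions. These spaces are not Asplund, so the full generality of Sec. 2 is used even when $X$ and $Z$ are Hilbert spaces.

For a compact metric space $T$, a map $\varphi$ induces the map $\varphi_T:x(\cdot)\mapsto\varphi(x(\cdot))$ between spaces of continuous functions on $T$ with the maximum norm.

**LEMMA 3.** Let $X$ and $Z$ be separable Banach spaces and $T$ a compact metric space.

a) Let $\varphi:X\to Z$ be Lipschitz, and suppose that $(z^*\varphi)^\sharp$ takes a negative value for every $z^*\ne0$. Then $\varphi_T$ has dense range in $C(T,Z)$.

b) If a Lipschitz map $\varphi:U\to Z$ satisfies (3), then $\varphi_T$ satisfies (3) on the open set $C(T,U)$, with the same $c$.

*Proof.* The space $C(T,X)$ is separable. Every nonzero functional $k$ on $C(T,Z)$ has the form

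$$\langle k,z(\cdot)\rangle=\int_T\langle k(b),z(b)\rangle\,d\mu(b),$$

where $\mu$ is a positive Borel measure with $\mu(T)=\|k\|$, and $k(\cdot)$ is weak\* measurable with $\|k(b)\|=1$ [20]. Fix such a $k$ and a countable dense subset $P$ of the unit ball of $X$. The functions of $b$ used below are bounded. They are measurable because the suprema and upper limits defining them can be taken over countable sets.

a) For each $b$ there is an $e\in P$ with $(k(b)\varphi)^\sharp(e)<0$. Hence one $e\in P$ has this property on a set of positive measure. There is then a continuous function $\chi\ge0$ on $T$ for which

$$(k\varphi_T)^\sharp(\chi e)\le\int_T\chi(b)\,(k(b)\varphi)^\sharp(e)\,d\mu(b)<0 .$$

Since $k\ne0$ was arbitrary, the assertion follows from Theorem 1b).

b) Fix $x(\cdot)\in C(T,U)$ and $0<c'<c$. By (3) and weak\* separation, for each $b$ there is an $e\in P$ with $(k(b)\varphi)^\circ(x(b);e)<-c'$. Taking the first such $e$ defines a measurable function $e(b)$.

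For any $\varepsilon>0$ there is a continuous $\tilde e:T\to B$ with $\int\|\tilde e-e\|\,d\mu<\varepsilon$. Let $\ell$ be a Lipschitz constant of $\varphi$. Fatou's lemma gives

$$(k\varphi_T)^\circ(x;\tilde e)\le\int_T(k(b)\varphi)^\circ(x(b);\tilde e(b))\,d\mu(b)\le-c'\|k\|+\ell\varepsilon .$$

Thus every element of $\partial_C(k\varphi_T)(x)$ has norm at least $c\|k\|$. ∎

*Proof of Theorem 4.* Case (ii) is Theorem 3a) with $g=\kappa\|\cdot\|$. Case (iii) follows, with $\lambda_0=0$, from Theorem 1b) and Lemma 1.

In case (i) we may take $U$ to be an open ball on which $f$ and $\varphi$ are Lipschitz. By the Hahn–Banach theorem we may replace $Z$ by the closed span of $Z_0\cup\varphi(U)$, which is separable. Write $Z=Z_0\oplus Z_1$ with $Z_1$ closed, and correspondingly $\varphi=(\varphi_0,\varphi_1)$. By Condition F, the map $\varphi_1$ satisfies (3). Put

$$Y_0=R\times Z_0,\qquad\Phi_0=(f-f(x^0),\varphi_0),\qquad\Phi=(\Phi_0,\varphi_1),$$

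and give $Y_0\times Z_1$ the maximum norm. Let $\ell$ be a Lipschitz constant of $\Phi$, and let $\hat\Phi$ be a tangent map of $\Phi$ at $x^0$.

Suppose that the conclusion is false. Since $\partial_\diamond(-L)=-\partial_\diamond L$, we then have $0\notin\partial_\diamond(k\Phi)(x^0)$ for every $k\ne0$. By Lemma 1, each $(k\hat\Phi)^\sharp$ with $k\ne0$ takes a negative value.

Let $T$ be the closed ball of radius 2 about zero in the finite-dimensional space $Y_0$, and put $\eta=(1+\ell/c)^{-1}$. By Lemma 3a) there is an $h\in C(T,X)$ with $\max_T\|\hat\Phi(h(b))-(b,0)\|<\eta$. Since $h(T)$ is compact, there are arbitrarily small $t>0$ for which

$$\max_{b\in T}\|\Phi(x^0+th(b))-t(b,0)\|<\eta t .$$

By Lemma 3b), Theorem 2 applies to $(\varphi_1)_T$. For sufficiently small such $t$ it yields a continuous map $x:T\to U$ with

$$\varphi_1(x(b))=0,\qquad\|x(b)-x^0-th(b)\|\le\eta t/c,\qquad b\in T .$$

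Consequently $\|t^{-1}\Phi_0(x(b))-b\|\le\eta(1+\ell/c)=1$.

Let $b_0=(-1,0)\in Y_0$. The continuous map $b\mapsto b_0+b-t^{-1}\Phi_0(x(b))$ takes $T$ into itself, so by Brouwer's theorem it has a fixed point $b$. At this point

$$f(x(b))=f(x^0)-t,\qquad\varphi(x(b))=0 .$$

As $t\to0$, the points $x(b)$ tend to $x^0$. This contradicts the optimality of $x^0$. ∎

We next apply (7) to an equation that is nonsmooth in its principal part. Let $G\subset R^n$ be a bounded domain, and let $a:R^n\to R^n$ be Lipschitz, strongly monotone, and directionally differentiable. Let $\mathcal U\subset L_2(G)$ be closed and convex, and let $J$ be continuously differentiable on $H_0^1(G)\times L_2(G)$.

**COROLLARY 2.** Let $(y^0,u^0)$ be a local solution of

$$J(y,u)\to\min,\qquad-\operatorname{div}a(\nabla y)=u,\qquad u\in\mathcal U .$$

Then there are $\psi\in H_0^1(G)$ and $\xi\in L_2(G;R^n)$ such that

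$$\operatorname{div}\xi=J_y(y^0,u^0),\qquad\langle J_u(y^0,u^0)-\psi,\,u-u^0\rangle\ge0\quad\text{for }u\in\mathcal U,$$

$$\xi(s)\in D^-\langle\nabla\psi(s),a(\cdot)\rangle(\nabla y^0(s))\quad\text{for almost all }s\in G. \tag{9}$$

The adjoint relation (9) involves neither convexification nor homogenization of the coefficients.

*Proof.* Introduce $v\in L_2(G;R^n)$ and the map

$$\varphi(y,u,v)=(-\operatorname{div}a(v)-u,\ \nabla y-v)\in H^{-1}(G)\times L_2(G;R^n).$$

It is Lipschitz, and by dominated convergence it is directionally differentiable. By strong monotonicity, the state corresponding to $u$ lies within $C\|\varphi(y,u,v)\|$ of $y$. Hence $J+\kappa'd(u,\mathcal U)+\kappa\|\varphi\|$ has a local minimum at $(y^0,u^0,\nabla y^0)$ for suitable $\kappa$ and $\kappa'$.

Theorem 3b) provides $z^*=(\psi,\xi)$. The function $\hat f+z^*\hat\varphi$ is a sum of functions of $y$, $u$ and $v$ separately, so $0\in SF$ for each summand $F$. The first two summands are sublinear, and hence nonnegative by Lemma 1. This gives the first two assertions.

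The third summand is $I(v)=\int_Gi(s,v(s))\,ds$, where

$$i(s,v)=\langle\nabla\psi(s),a'(\nabla y^0(s);v)\rangle-\langle\xi(s),v\rangle .$$

Let $\rho(s)$ be the distance from $\xi(s)$ to the set in (9). The multifunction $(\zeta,v)\mapsto D^-\langle\zeta,a(\cdot)\rangle(v)$ has closed graph and nonempty values bounded by a constant times $|\zeta|$. Hence $\rho\in L_2(G)$.

By Lemma 1, every Fréchet subgradient of $i(s,\cdot)$, at any point, has norm at least $\rho(s)$. The decrease principle [21, Sec. 3.2] then gives

$$\min_{|e|\le r}i(s,v+e)\le i(s,v)-r\rho(s)\quad\text{for all }v\in R^n,\ r\ge0 .$$

Take $r=t\rho(s)$ and a measurable minimizer. For every $v\in L_2(G;R^n)$ and $t>0$ we obtain $e_t$ with $\|e_t\|\le t\|\rho\|$ and $I(v+e_t)\le I(v)-t\|\rho\|^2$. Thus $0\in\partial_\varepsilon I(v)$ implies $\|\rho\|\le\varepsilon$. Since $0\in SI$, we conclude that $\rho=0$. ∎

We close with examples that compare Theorem 4 with the coderivative rule and test the hypotheses.

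**Example 1.** On $L_2(0,1)^2$ let $f(x)=\int x_2$ and $\varphi(x)=2x_1+|x_2|$. The map $\varphi$ is directionally differentiable and satisfies (3). At $x^0=0$, the first component of (8) gives $z^*=0$, and then the second gives $\lambda_0=0$. Theorem 4 thus shows that $0$ is not a solution.

The coderivative rule cannot show this. It is satisfied as soon as $-f'$ is a weak limit of derivatives $(z_k^*\varphi)'(x^k)$ with $x^k\to0$ and $z_k^*$ weakly convergent. Let $r_k$ be the Rademacher functions, and take $x^k=(0,r_k/k)$ and $z_k^*=-r_k$. The Fréchet derivatives exist and equal $(-2r_k,-1)$, which tends weakly to $-f'$.

**Example 2.** The tangent map cannot be dispensed with. Let $(e_n)$ be the standard basis of $\ell_2$. Define $\gamma(s)=0$ for $s\le0$ and $\gamma(2^{-n})=2^{-n}e_n$, and let $\gamma$ be affine between consecutive points $2^{-n}$. Then $\gamma$ is Lipschitz near zero and $\|\gamma(s)\|\ge s/\sqrt2$. So zero is a local solution of

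$$2r-s\to\min,\qquad r-\|y\|=0,\qquad y-\gamma(s)=0 .$$

This problem is calm, and Condition F holds with $Z_0=\{0\}$. Its Lagrange function is

$$\lambda_0(2r-s)+\mu(r-\|y\|)+\langle y^*,y-\gamma(s)\rangle .$$

The slopes $2e_n-e_{n+1}$ of $\gamma$ tend weakly to zero, so $y^*\gamma$ has strict derivative zero at $0$. Clarke stationarity therefore forces successively $\lambda_0=0$, $\mu=0$ and $y^*=0$.

**Example 3.** The alternatives (i)–(iii) cannot all be omitted. On $\ell_2$ the problem with $\varphi(x)=(x_n/n)_n$ and $f(x)=\sum x_n/n$ has the single feasible point $0$ and no multipliers.

**Example 4.** Assertion (7) characterizes Asplund spaces. Every other Banach space $Z$ has an equivalent rough norm $|\cdot|$ [22, Theorem I.5.3]. For small $\varepsilon$ the sets $\partial_\varepsilon(-|\cdot|)(z)$ are then empty for all $z$. Taking $X=Z$, $\varphi(x)=x$, $f=|\cdot|$, $g=-|\cdot|$ and $x^0=0$, we get $S\hat g=\emptyset$.

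**Remark.** We do not know whether separability of $X$ can be dropped from Theorems 2 and 4 when $Z$ is arbitrary. The nonconvex form of the rule is proved here only under calmness. Under Condition F alone we obtain (8), so our results do not subsume Kruger's nonconvex rule for finitely many equalities without calmness.

## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Mat. Zh., 26, No. 3, 78-90 (1985).
2. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York (1983).
3. A. D. Ioffe, "A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints," Math. Program., 58, 137-145 (1993).
4. A. D. Ioffe and V. M. Tikhomirov, Theory of Extremal Problems, North-Holland, Amsterdam (1979).
5. A. D. Ioffe, "Necessary conditions in nonsmooth optimization," Math. Oper. Res., 9, 159-189 (1984).
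6. A. Jourani and L. Thibault, "Approximations and metric regularity in mathematical programming in Banach space," Math. Oper. Res., 18, 390-401 (1993).
7. B. M. Glover and B. D. Craven, "A Fritz John optimality condition using the approximate subdifferential," J. Optim. Theory Appl., 82, 253-265 (1994).
8. B. S. Mordukhovich, Variational Analysis and Generalized Differentiation, Vols. I and II, Springer, Berlin (2006).
9. A. D. Ioffe, "Nonsmooth analysis: differential calculus of nondifferentiable mappings," Trans. Am. Math. Soc., 266, 1-56 (1981).
10. A. Ya. Kruger, "A covering theorem for set-valued mappings," Optimization, 19, 763-780 (1988).
11. M. Fabian and D. Preiss, "A generalization of the interior mapping theorem of Clarke and Pourciau," Comment. Math. Univ. Carolin., 28, 311-324 (1987).
12. R. Cibulka, M. Fabian, and A. D. Ioffe, "On primal regularity estimates for single-valued mappings," J. Fixed Point Theory Appl., 17, 187-208 (2015).
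13. I. Ekeland and G. Lebourg, "Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces," Trans. Am. Math. Soc., 224, 193-216 (1976).
14. B. S. Mordukhovich and H. M. Phan, "Tangential extremal principles for finite and infinite systems of sets, I: Basic theory," arXiv:1101.4178 (2011).
15. D. Preiss, "Differentiability of Lipschitz functions on Banach spaces," J. Funct. Anal., 91, 312-345 (1990).
16. H. Halkin, "Implicit functions and optimization problems without continuous differentiability of the data," SIAM J. Control, 12, 229-236 (1974).
17. P. Michel and J.-P. Penot, "A generalized derivative for calm and stable functions," Differential Integral Equations, 5, 433-454 (1992).
18. A. D. Ioffe, "Approximate subdifferentials and applications. II," Mathematika, 33, 111-128 (1986).
19. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., 47, 324-353 (1974).
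20. N. Dinculeanu, Vector Measures, Pergamon Press, Oxford (1967).
21. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York (1998).
22. R. Deville, G. Godefroy, and V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).
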